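# A short proof of strong convergence for the split variational inclusion problem and the fixed point problem of an asymptotically nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Zhao, Ma and Wang gave a shrinking projection method for finding, in real Hilbert spaces, a solution of a split variational inclusion problem that is fixed by an asymptotically nonexpansive semigroup. Their strong convergence theorem assumes a nonempty bounded set of common solutions and an asymptotic regularity condition on integral means of the iterates. We give a short, self-contained proof of it, based on one inequality obtained directly from monotonicity. Neither weak convergence nor a demiclosedness principle is used. The proof also removes their positivity hypothesis on the adjoint operator and identifies the limit. Separately, we show that the regularity condition is automatic whenever the averaging times $s_n$ satisfy $ns_n\not\to0$.

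**MSC:** 47H05; 47H20; 47J25.

**Key Words:** split variational inclusion problem; asymptotically nonexpansive semigroup; shrinking projection method; maximal monotone mapping.

## 1 Introduction

In what follows $H$, $H_1$, $H_2$ are real Hilbert spaces, and $\to$ denotes convergence in norm.

As in [1], a family $\mathfrak T=\{T(s):0\le s<\infty\}$ of self-mappings of $H$ is an *asymptotically nonexpansive semigroup* with sequence $\{k_n\}\subset[1,\infty)$, $k_n\to1$, if

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$ for $s,t\ge0$;

(ii) $\|T^n(s)x-T^n(s)y\|\le k_n\|x-y\|$ for $x,y\in H$, $n\ge1$, $s\ge0$;

(iii) each orbit $s\mapsto T(s)x$ is continuous.

It is *nonexpansive* if one can take $k_n\equiv1$. We write $\mathrm{Fix}(\mathfrak T)$ for the set of points fixed by every $T(s)$.

A mapping $B:H\to2^H$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, no point can be added to its graph without destroying monotonicity. In that case the *resolvent* $J_r^B=(I+rB)^{-1}$, $r>0$, is single-valued and defined on all of $H$ (Minty's theorem, see [2]).

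Let $A:H_1\to H_2$ be bounded and linear, and let $B_1$, $B_2$ be maximal monotone on $H_1$, $H_2$. The *split variational inclusion problem* of Moudafi [3] asks for a point of
$$\Omega=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.\tag{1.1}$$

Byrne et al. [4] approached this problem by iterating
$$x\mapsto J_r^{B_1}\big(I-\gamma A^*(I-J_r^{B_2})A\big)x,\qquad 0<\gamma<2/\|A\|^2,\tag{1.2}$$
and Kazmi and Rizvi [5] added a fixed point constraint for one nonexpansive mapping.

Chang, Zhao, Ma and Wang [1] combined (1.2) with integral means of $\mathfrak T$ and with the shrinking projection method of Takahashi, Takeuchi and Kubota [6], using an error term of the kind found in Kim and Xu [7]. Their main result [1, Theorem 3.2] gives strong convergence to a point of $\mathrm{Fix}(\mathfrak T)\cap\Omega$, provided this set is nonempty and bounded and the means satisfy a regularity condition.

Their proof, the only one known to us, first shows through inverse strong monotonicity that (1.2) is nonexpansive. It then makes a second estimate for the residuals, and recovers the residual in $H_2$ from a positivity hypothesis on $A^*$. Finally it identifies the limit by a weakly convergent subsequence, the demiclosedness principle and the weak-strong closedness of maximal monotone graphs.

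The purpose of this paper is to prove the theorem without these tools. We regard the two resolvent steps as producing points on the graphs of $B_1$ and $B_2$. Monotonicity then gives a single inequality, which shows both that the method is well defined and that the residuals vanish. Since all the sequences converge in norm, the limit is identified by continuity.

The individual devices have precedents. The Cauchy argument for nested projections is standard and also occurs in [1]. Testing the sets $C_n$ with the limit point follows Kimura and Takahashi [8]. Estimates of the type of Lemma 3.1 are familiar for split problems, see [5, 9]. Our contribution is the reduction of the whole proof to these few steps. The proof is complete at the end of Theorem 3.2, and the rest of the paper draws consequences.

## 2 Preliminaries

Let $C\subset H$ be nonempty, closed and convex. The metric projection $P_C$ satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$. Expanding $\|z-x\|^2$ about $P_Cx$ gives
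$$\|z-P_Cx\|^2\le\|z-x\|^2-\|P_Cx-x\|^2,\qquad x\in H,\ z\in C.\tag{2.1}$$

**Lemma 2.1** Let $B$ be maximal monotone. If $w_n\in Bv_n$, $v_n\to v$ and $w_n\to0$, then $0\in Bv$.

**Proof** For $w\in Bz$ we have $\langle v-z,0-w\rangle=\lim_n\langle v_n-z,w_n-w\rangle\ge0$. By maximality, $(v,0)$ lies in the graph of $B$. ∎

## 3 Main Results

The following assumptions are in force in this section.

(a) $A:H_1\to H_2$ is bounded and linear, $L=\|A\|^2$ is the spectral radius of $A^*A$, and $\gamma>0$ satisfies $\gamma L<2$.

(b) $B_1$ and $B_2$ are maximal monotone on $H_1$ and $H_2$, and $\Omega$ is given by (1.1).

(c) $\mathfrak T$ is an asymptotically nonexpansive semigroup on $H_1$ with sequence $\{k_n\}$, and $\Gamma=\mathrm{Fix}(\mathfrak T)\cap\Omega$.

(d) $s_n>0$, $r_n\ge b>0$ and $0\le\alpha_n\le c<1$ for all $n\ge1$.

We abbreviate
$$M_nx=\frac1{s_n}\int_0^{s_n}T^n(s)x\,ds .$$
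As an average of the mappings $T^n(s)$, the mapping $M_n$ is $k_n$-Lipschitz and fixes every point of $\Gamma$.

**Lemma 3.1** For $x\in H_1$ and $r>0$ put
$$e=Ax-J_r^{B_2}Ax,\qquad u=J_r^{B_1}(x-\gamma A^*e),\qquad d=x-\gamma A^*e-u .$$
Then
$$d/r\in B_1u,\qquad e/r\in B_2(Ax-e),\tag{3.1}$$
and for every $p\in\Omega$,
$$\|u-p\|^2+\|d\|^2\le\|x-p\|^2-\gamma(2-\gamma L)\|e\|^2.\tag{3.2}$$

**Proof** The inclusions (3.1) restate the definition of the resolvents. Since $0\in B_1p$ and $0\in B_2(Ap)$, monotonicity gives $\langle d,u-p\rangle\ge0$ and $\langle e,A(x-p)\rangle\ge\|e\|^2$. Hence
$$\|u-p\|^2+\|d\|^2\le\|u+d-p\|^2=\|x-p-\gamma A^*e\|^2\le\|x-p\|^2-2\gamma\|e\|^2+\gamma^2L\|e\|^2.\qquad∎$$

**Theorem 3.2** Assume (a)–(d). Given $x_0\in H_1$, let $C_1=H_1$, $x_1=P_{C_1}x_0$, and for $n\ge1$ let
$$\begin{cases}
u_n=J_{r_n}^{B_1}\big(I-\gamma A^*(I-J_{r_n}^{B_2})A\big)x_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)M_nu_n,\\
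C_{n+1}=\{z\in C_n:\ \|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}\tag{3.3}$$
where $\theta_n=(1-\alpha_n)(k_n^2-1)\sup_{p\in\Gamma}\|x_n-p\|^2$. Suppose that

(1) $\Gamma\ne\emptyset$, and either $\Gamma$ is bounded or $k_n\equiv1$ (in the latter case $\theta_n=0$);

(2) $\limsup_{n\to\infty}\|M_nx_n-T(h)M_nx_n\|=0$ for each $h>0$.

Then $\{x_n\}$ is well defined and converges strongly to the point of $\Gamma$ nearest to $x_0$.

**Proof** The proof has three steps.

*Step 1. Each $C_n$ is closed and convex and contains $\Gamma$.*

This is clear for $n=1$. Suppose it holds for $n$, so that $x_n$ is defined. Let $d_n,e_n$ be the vectors of Lemma 3.1 for $x=x_n$ and $r=r_n$, and put
$$\rho_n=\|d_n\|^2+\gamma(2-\gamma L)\|e_n\|^2\ge0 .$$
For $p\in\Gamma$ we have $\|M_nu_n-p\|\le k_n\|u_n-p\|$. By convexity of $\|\cdot\|^2$ and (3.2),
$$\begin{aligned}
\|y_n-p\|^2&\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)k_n^2\big(\|x_n-p\|^2-\rho_n\big)\\
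&\le\|x_n-p\|^2+\theta_n-(1-c)\rho_n .
\end{aligned}\tag{3.4}$$
Thus $\Gamma\subset C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $z$ once $\|z\|^2$ is cancelled, so $C_{n+1}$ is closed and convex.

*Step 2. The sequences $\{x_n\}$ and $\{y_n\}$ converge to the same point $x^*$.*

By (2.1),
$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2,\qquad z\in C_n.\tag{3.5}$$
Taking $z\in\Gamma$ shows that $\|x_n-x_0\|$ is bounded, so $\theta_n\to0$ by (1). Taking $z=x_m$ with $m\ge n$ shows that $\|x_n-x_0\|$ is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Its limit $x^*$ lies in every $C_n$, because these sets are closed and nested. Therefore
$$\|y_n-x^*\|^2\le\|x_n-x^*\|^2+\theta_n\to0 .$$

*Step 3. The limit $x^*$ is the point of $\Gamma$ nearest to $x_0$.*

Fix $p\in\Gamma$. By Step 2 and (3.4), $\rho_n\to0$, that is, $d_n\to0$ and $e_n\to0$. Hence
$$u_n=x_n-\gamma A^*e_n-d_n\to x^*,\qquad Ax_n-e_n\to Ax^* .$$
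Since $r_n\ge b$, Lemma 2.1 applied to the two inclusions (3.1) gives $x^*\in\Omega$. Next,
$$\|M_nx_n-x_n\|\le\|M_nx_n-M_nu_n\|+\|M_nu_n-x_n\|\le k_n\|x_n-u_n\|+\frac{\|y_n-x_n\|}{1-c}\to0 .$$
So $M_nx_n\to x^*$. As $T(h)$ is $k_1$-Lipschitz,
$$\|x^*-T(h)x^*\|=\lim_{n\to\infty}\|M_nx_n-T(h)M_nx_n\|,\qquad h>0.\tag{3.6}$$
By (2) this limit is zero, so $x^*\in\Gamma$. Finally, letting $n\to\infty$ in (3.5) gives $\|x^*-x_0\|^2+\|z-x^*\|^2\le\|z-x_0\|^2$ for all $z\in\Gamma$. Thus $x^*$ is the unique point of $\Gamma$ nearest to $x_0$. ∎

**Remark 3.3** (i) Theorem 3.2 contains [1, Theorem 3.2]. That theorem also assumes $\inf_n\alpha_n>0$, and that $\langle A^*x,y\rangle\ge\delta\|x\|\|y\|$ for some $\delta>0$ and all $x\in H_2$, $y\in H_1$. Replacing $y$ by $-y$ shows that the latter cannot hold if both spaces are nonzero. We avoid it because (3.2) controls $e$ itself, and not only $A^*e$.

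(ii) Condition (2) is not used until after (3.6). Without it, we still have $x_n\to x^*\in\Omega$ and $M_nx_n\to x^*$. By (3.6), condition (2) is necessary as well as sufficient for $x^*\in\Gamma$.

(iii) Of the semigroup, the proof uses only that each $T(h)$ is continuous and that $M_n$ is $k_n$-Lipschitz and fixes $\Gamma$. It applies unchanged to any mappings $M_n$ with these two properties.

We turn to nonexpansive semigroups, and to the question of when (2) can be omitted. Write $\sigma_tx=\frac1t\int_0^tT(s)x\,ds$ for $t>0$. Since $T^n(s)=T(ns)$, we have $M_n=\sigma_{ns_n}$. That one integral mean can detect the common fixed points of a semigroup is known; compare Suzuki [10]. We need a quantitative form of this fact.

**Lemma 3.4** Under (c), every $T(s)$ is nonexpansive. Moreover, if $p\in\mathrm{Fix}(\mathfrak T)$, $x\in H_1$, $t>0$ and $0\le h\le t/2$, then
$$\|T(h)x-x\|^2\le16\,\|x-p\|\,\|x-\sigma_tx\|.\tag{3.7}$$

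**Proof** The mapping $T(s)=T^n(s/n)$ is $k_n$-Lipschitz for every $n$, hence nonexpansive. Put $\varphi(s)=\|T(s)x-x\|$. Expanding $\|T(s)x-p\|^2\le\|x-p\|^2$ gives $\varphi(s)^2\le2\langle x-T(s)x,x-p\rangle$, so
$$\int_0^t\varphi(s)^2\,ds\le2t\,\|x-p\|\,\|x-\sigma_tx\|.$$
Also,
$$\varphi(h)\le\|T(h)x-T(h)T(s)x\|+\varphi(s+h)\le\varphi(s)+\varphi(s+h).$$
Thus $\varphi(h)^2\le2\varphi(s)^2+2\varphi(s+h)^2$. Integrating over $0\le s\le t/2$ yields $\frac t2\varphi(h)^2\le4\int_0^t\varphi(s)^2ds$, and (3.7) follows. ∎

**Theorem 3.5** Assume (a)–(d).

(i) If condition (1) holds and $ns_n\not\to0$, then condition (2) holds, and the sequence (3.3) converges strongly to the point of $\Gamma$ nearest to $x_0$.

(ii) If $\Gamma\neq\emptyset$ and $s_n\not\to0$, then the scheme (3.3), with $\sigma_{s_n}$ in place of $M_n$ and $\theta_n=0$, converges strongly to the point of $\Gamma$ nearest to $x_0$.

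**Proof** (i) By Remark 3.3(ii), $x_n\to x^*$ and $M_nx_n\to x^*$. Since $M_n$ is $k_n$-Lipschitz, $\sigma_{ns_n}x^*=M_nx^*\to x^*$. Choose $\delta>0$ with $ns_n\ge2\delta$ for infinitely many $n$. Applying (3.7) with $x=x^*$ and $t=ns_n$ along these $n$ gives $T(h)x^*=x^*$ for $0\le h\le\delta$. The semigroup law extends this to all $h\ge0$. Now (3.6) gives (2), and Theorem 3.2 applies.

(ii) By Lemma 3.4 we may take $k_n\equiv1$. Apply (i) with $s_n/n$ in place of $s_n$. ∎

Part (ii) contains [1, Theorem 3.4], where $s_n\to\infty$ is assumed and the lemma of Shimizu and Takahashi [11] is invoked.

**Example 3.6** Condition (2) cannot be dropped for arbitrary $\{s_n\}$. Take $H_1=H_2=\mathbb R$, $A=I$, $B_1=B_2=0$ and $T(s)x=e^{-s}x$, so that $\Gamma=\{0\}$. Let $k_n=r_n=\gamma=x_0=1$, $\alpha_n=\frac12$ and $ns_n=2^{-n}$.

Then $u_n=x_n$ and $M_nx=m_nx$, where $m_n=2^n(1-e^{-2^{-n}})\in[1-2^{-n-1},1)$. By induction, $C_{n+1}=(-\infty,x_{n+1}]$ and
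$$x_{n+1}=\tfrac14(3+m_n)x_n\ge(1-2^{-n-3})x_n>0 .$$
Hence $x_n\ge1-\sum_{j\ge1}2^{-j-3}=\frac78$ for all $n$, and the limit is not in $\Gamma$.

## 4 Applications

### 4.1 Applications to split optimization problems

Let $f:H_1\to(-\infty,\infty]$ and $g:H_2\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $\Omega_1$ be the set of minimizers $x$ of $f$ for which $Ax$ minimizes $g$. The subdifferentials $\partial f$ and $\partial g$ are maximal monotone, and their zeros are the minimizers of $f$ and $g$ (see [2]). Theorems 3.2 and 3.5 therefore give the following.

**Theorem 4.1** Assume (a), (c) and (d), with $B_1=\partial f$, $B_2=\partial g$ and $\Gamma=\mathrm{Fix}(\mathfrak T)\cap\Omega_1$. If (1) holds, and either (2) holds or $ns_n\not\to0$, then the sequence (3.3) converges strongly to the point of $\Gamma$ nearest to $x_0$.

### 4.2 Applications to split variational inequality problems

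Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, with normal cones $N_C$ and $N_Q$. Let $F:H_1\to H_1$ and $G:H_2\to H_2$ be monotone and continuous. Let $\Omega_2$ be the set of $x\in C$ such that $Ax\in Q$ and
$$\langle Fx,z-x\rangle\ge0\quad(z\in C),\qquad\langle G(Ax),w-Ax\rangle\ge0\quad(w\in Q).$$
By Rockafellar [12, Theorem 3], $F+N_C$ and $G+N_Q$ are maximal monotone. For this pair, the set (1.1) is $\Omega_2$, as observed in [4]. Theorems 3.2 and 3.5 apply again.

**Theorem 4.2** Assume (a), (c) and (d), with $B_1=F+N_C$, $B_2=G+N_Q$ and $\Gamma=\mathrm{Fix}(\mathfrak T)\cap\Omega_2$. If (1) holds, and either (2) holds or $ns_n\not\to0$, then the sequence (3.3) converges strongly to the point of $\Gamma$ nearest to $x_0$.

This scheme uses resolvents. It differs from the explicit projection scheme of [1, Section 4.2], which is not treated here.
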